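\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\hx}{\hat x}
\newcommand{\ve}{\varepsilon}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1.}~}

\title{\Large\textbf{Voluntary and Forced Bankruptcy\\ in a Stochastic Model of Debt Management}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the debt management game of Bressan, Marigonda, Nguyen and Palladino, a borrower who can sell bonds at a positive price always gains by postponing bankruptcy. We study monotone threshold solutions of this game when the volatility is positive and the lenders recover nothing. A finite, time consistent bankruptcy threshold $\hx$ is shown to exist. It never exceeds the debt-to-income ratio $x_c$ at which scheduled payments absorb the whole income.

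Whether bankruptcy is voluntary ($\hx<x_c$) or forced ($\hx=x_c$) depends on the logarithm of the running cost $L$. If $\int_0^1\ln^+L=\infty$, it is voluntary for every bankruptcy cost $B$, and as $B\to\infty$ the integral $\int_0^{\hx/x_c}\ln^+(L/B)$ tends to a positive constant independent of $L$. If $\int_0^1\ln^+L<\infty$, bankruptcy is voluntary for small $B$, while for large $B$ it is forced and smooth pasting fails.
\end{abstract}

\section{Introduction}

This paper concerns the infinite horizon game between a borrower and a pool of risk-neutral lenders studied by Bressan, Marigonda, Nguyen and Palladino \cite{BMNP}, following Nu\~no and Thomas \cite{NT}. The borrower's income is a geometric Brownian motion with growth rate $\mu$ and volatility $\sigma$. Bonds pay interest at rate $r$ and their principal is repaid at rate $\lambda$. If $x$ is the debt-to-income ratio, scheduled payments thus amount to a fraction $(r+\lambda)x$ of the income. The borrower pays a fraction $u<1$, at a running cost $L(u)$ which blows up as $u\to1$, and covers the difference by selling bonds at the market price $p(x)$. Bankruptcy occurs when $x$ reaches a threshold $x^*$. The borrower then bears a cost $B$, and the lenders salvage a fraction $\theta$ of their capital.

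For $\sigma>0$, a solution is constructed in \cite{BMNP} under the assumption $\theta>0$. The same assumption is made in the extensions to currency devaluation and bankruptcy risk \cite{CGN,MN}. In these models the threshold has to be enforced from outside. As observed in \cite[Section 7]{BMNP} and \cite[Lemma 2.1]{MN}, a borrower who has reached $x^*$ would rather set $u=0$ and meet his payments with new bonds for a while longer. In \cite{BMNP} this leads to the conclusion that no finite threshold is time consistent.

This deviation is available only while bonds have a positive price. When $\theta=0$, the borrower may therefore choose a finite threshold and keep to it. With worthless bonds he is able to continue as long as $x$ stays below
\[
x_c~\doteq~\frac1{r+\lambda}\,.
\]
We ask whether he goes bankrupt while he is still able to pay, or only when he is no longer able to. Bankruptcy at a threshold $\hx$ will be called \emph{voluntary} if $\hx<x_c$ and \emph{forced} if $\hx=x_c$.

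We assume $\sigma>0$, $\lambda\ge0$, $r>\mu\ge0$, and the hypothesis {\bf (A)} of \cite{BMNP} on $L$. Within the class of monotone threshold solutions described in Section 2, we prove the following.
\begin{itemize}
\item For $\theta=0$ and every $B>0$ there exists a time consistent solution. Such solutions arise as limits of those in \cite{BMNP}, along subsequences, when $x^*\ge x_c$ and $\theta x^*\to0$. The threshold satisfies $\hx\le x_c$, and time consistency is equivalent to the alternative
\[
\hx=x_c\qquad\hbox{or}\qquad V'(\hx-)=0,
\]
where $V$ is the value function.

\item Bankruptcy is voluntary for all $B>0$ if and only if
\begin{equation}\label{LI}
\int_0^1\ln^+L(u)\,du~=~+\infty .
\end{equation}
If the integral is finite, bankruptcy is voluntary for small $B$. For large $B$ it is forced, and $V'(\hx-)>0$.

\item If \eqref{LI} holds, the threshold obeys the asymptotic law
\begin{equation}\label{law}
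\lim_{B\to+\infty}\int_0^{(r+\lambda)\hx}\ln^+\frac{L(u)}B\,du~=~\Lambda .
\end{equation}
The constant $\Lambda>0$ depends only on $r,\lambda,\mu,\sigma$, and is determined by a scalar boundary value problem.
\end{itemize}
We do not prove uniqueness. The last two statements hold for every time consistent solution. The main difficulty is that the drift of $x$ contains the factor $1/p$, so that both equations of the system are singular at the free boundary. It is overcome by a lower bound $p(x)\ge c\,(1-x/\hx)^2$, with $c$ independent of $L$ and $B$.

Section 2 recalls the model and defines time consistency. In Section 3 we let the salvage rate tend to zero. Section 4 describes solutions near the threshold, and Section 5 characterizes the time consistent ones. The criterion \eqref{LI} and the law \eqref{law} are proved in Section 6.

Both kinds of bankruptcy are familiar in economics, where one of them is usually built into the model. Default is a choice in \cite{EG}, while in \cite{CHR} it results from a bound on the primary surplus. The role of payments that must be met without access to the market is stressed in \cite{CK}. Smooth pasting at a voluntary default is classical \cite{Le}, and is used in the numerical studies \cite{NT,To}. The closest analytical results known to us are those of DeMarzo and He \cite{DH} and DeMarzo, He and Tourre \cite{DHT}. For a risk-neutral borrower with unbounded payments, they construct equilibria whose value equals that of a borrower who never trades. Our inequality \eqref{notrade} borrows their comparison with the no-trade strategy. For $\sigma=0$, a region where $p=0$ and $V=B$ already appears in \cite[Lemma 5.1]{BMNP}.

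\section{The model with an arbitrary salvage rate}

Throughout the paper $\sigma>0$, $\lambda\ge0$, $r>\mu\ge0$, $B>0$, and the following holds.

\medskip\noindent
{\bf (A)} \emph{$L\in\mathcal C^2([0,1[)$, with $L(0)=0$, $L'>0$, $L''>0$, and $L(u)\to+\infty$ as $u\to1$.}

\medskip\noindent
We write
\[
\kappa\doteq r+\lambda=\frac1{x_c},\qquad \nu\doteq\lambda+\mu,\qquad \beta\doteq\sigma^2-\nu,\qquad a(x)\doteq\frac{\sigma^2x^2}2 .
\]
The debt-to-income ratio evolves according to
\begin{equation}\label{sde}
dx~=~\Big(\beta x+\frac{\kappa x-u}{p(x)}\Big)dt-\sigma x\,dW .
\end{equation}
If $T_b$ is the first time when $x=x^*$, the cost to the borrower and the bond price are
\begin{equation}\label{cost}
E\Big[\int_0^{T_b}e^{-rt}L(u)\,dt+e^{-rT_b}B\Big],\qquad\quad p(x_0)=1-(1-\theta)\,E\big[e^{-\kappa T_b}\big].
\end{equation}
Define
\begin{equation}\label{h}
h(x,q)~\doteq~\min_{\omega\in[0,1[}\big\{L(\omega)+(\kappa x-\omega)q\big\}.
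\end{equation}
The minimum is attained at $\omega=U(q)$, where $U(q)=0$ for $q\le L'(0)$ and $U=(L')^{-1}$ otherwise. The function $h$ is $\mathcal C^1$, with $h_x=\kappa q$ and $h_q=\kappa x-U(q)$. In this notation, the system derived in \cite{BMNP} reads
\begin{align}
aV''+\beta xV'+h(x,V'/p)&~=~rV,\label{eqV}\\
ap''+\beta xp'+\big(\kappa x-U(V'/p)\big)\frac{p'}p+\kappa(1-p)&~=~0.\label{eqp}
\end{align}

\begin{definition}\label{d:sol}
A \emph{solution} with threshold $x^*>0$ and salvage rate $\theta\in[0,1[$ is a pair $V,p\in\mathcal C([0,x^*])\cap\mathcal C^2(]0,x^*[)$ satisfying \eqref{eqV}--\eqref{eqp}, with $V$ nondecreasing, $p$ nonincreasing and positive on $[0,x^*[$, and
\[
V(0)=0,\qquad p(0)=1,\qquad V(x^*)=B,\qquad p(x^*)=\theta .
\]
We set $V=B$ and $p=\theta$ for $x>x^*$. If $\theta=0$, we speak of a \emph{zero salvage solution} and denote its threshold by $\hx$.
\end{definition}

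The only result we take from \cite{BMNP} is Theorem 3.1 there: \emph{under the above assumptions, a solution exists for every $x^*>0$ and $\theta\in\,]0,1[$.}

To describe deviations where $p=0$, we use as control the rate $g$ at which face value is issued, per unit of income. Given a price function $p$, a \emph{strategy} starting at $x_0$ consists of a stopping time $\tau\in[0,\infty]$ and a progressively measurable process $g$, locally integrable on $[0,\tau[$, such that for $t<\tau$
\begin{equation}\label{strat}
dx=(\beta x+g)\,dt-\sigma x\,dW,\qquad x\ge0,\qquad u\doteq\kappa x-p(x)g\in[0,1[\quad\hbox{a.e.}
\end{equation}
Its cost is given by \eqref{cost}, with $\tau$ in place of $T_b$. Where $p>0$ this is the dynamics \eqref{sde}. Where $p=0$, the borrower must pay $u=\kappa x$ or stop.

\begin{definition}\label{d:tc}
A zero salvage solution $(V,p)$ is \emph{time consistent} if, for every $x_0\ge0$, no strategy starting at $x_0$ costs less than $V(x_0)$.
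\end{definition}

The borrower is thus free to go bankrupt either before or after reaching $\hx$.

Along any solution we shall use the functions
\begin{equation}\label{not}
q\doteq\frac{V'}p,\qquad u\doteq U(q),\qquad A\doteq\kappa x-u,\qquad w\doteq-p',\qquad y\doteq\frac wp,\qquad M\doteq aw+\nu xp .
\end{equation}
Here $A$ is the revenue from the sale of bonds, and $h(x,q)=L(u)+Aq$. Notice that $M\ge0$. Equation \eqref{eqp} is equivalent to
\begin{equation}\label{M}
M'~=~\kappa-(r-\mu)p-Ay,
\end{equation}
where $0<r-\mu\le\kappa$. By \eqref{eqV} the function $V$ is $\mathcal C^3$, and
\begin{equation}\label{V3}
aV'''+(\sigma^2+\beta)xV''+(\beta-r)V'+\kappa q+Aq'~=~0 .
\end{equation}
Choosing $\omega=\kappa x$ in \eqref{h}, for $x<\min\{x^*,x_c\}$ we obtain
\begin{equation}\label{notrade}
a\,x^{-k}\big(x^kV'\big)'~=~aV''+\beta xV'~\ge~rV-L(\kappa x),\qquad\quad k\doteq2\beta/\sigma^2 .
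\end{equation}
Fix $\gamma\in\,]0,1]$ with $|\beta|\gamma\le r/2$. The next estimates do not depend on $\theta$.

\begin{lemma}\label{l:basic}
Every solution has the following properties.
\begin{itemize}
\item[(i)] $V'>0$ and $p'<0$ on $]0,x^*[$.
\item[(ii)] $p\ge1-V/B$.
\item[(iii)] If $0<z\le x^*$ and $z<x_c$, then $V(x)\le\max\{B,\,2L(\kappa z)/r\}\,(x/z)^\gamma$ on $[0,z]$.
\item[(iv)] Given $\delta,\eta>0$, there is a constant $K$, depending only on $\delta,\eta,r,\lambda,\mu,\sigma$, such that $w(x)\le K$ and $V'(x)\le KB$ whenever $x\in[\delta,2x_c]$, $x<x^*$ and $p(x)\ge\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{1.} If $V'$ vanishes at an interior point, then $V''=0$ there, and hence $V=0$ there by \eqref{eqV}. Uniqueness for the Cauchy problem gives $V\equiv0$, which is false. In the same way, a zero of $p'$ would give $p\equiv1$.

\step2 By \eqref{eqV}--\eqref{eqp}, the function $Z=V-B(1-p)$ satisfies
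\[
aZ''+(\beta x+A/p)Z'-rZ~=~-L(u)-\lambda B(1-p)~\le~0 .
\]
It cannot have a negative interior minimum. Since $Z(0)=0$ and $Z(x^*)\ge0$, (ii) follows.

\step3 Call $\overline V$ the bound in (iii). By convexity $L(\kappa x)\le L(\kappa z)x/z\le r\overline V/2$. Hence
$a\overline V''+\beta x\overline V'\le r\overline V/2\le r\overline V-L(\kappa x)$.
By \eqref{notrade}, $V-\overline V$ has no positive interior maximum on $[0,z]$, and it is nonpositive at the endpoints.

\step4 On $[\delta/2,x]$ we have $p\ge\eta$ and $|A|\le2$. Therefore $w'\le K'(1+w)$ and $V''\le K'(B+V')$ on this interval, with $K'$ depending only on the quantities listed. The interval $[\delta/2,\delta]$ contains a point where $w\le2/\delta$ and a point where $V'\le2B/\delta$. Gronwall's lemma yields (iv).
\end{proof}

\section{Existence of zero salvage solutions}

Above $x_c$, the market value of the debt is controlled by the amount $\theta x^*$ which is eventually recovered.

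\begin{lemma}\label{l:ceil}
Every solution satisfies, for $x_c<x<x^*$ and $\rho\doteq x/(x-x_c)$,
\begin{equation}\label{ceil}
x\,p(x)~\le~2\rho\,\exp\Big\{\frac{2(\sigma^2\rho^2+\nu\rho)}\kappa\Big\}\;\theta x^* .
\end{equation}
In particular, every zero salvage solution has $\hx\le x_c$.
\end{lemma}

\begin{proof}
Since $u<1$, \eqref{M} gives $\kappa(x-x_c)y\le\kappa-M'$. We divide by $\kappa(x-x_c)$ and integrate over $[s,t]\subset\,]x_c,x^*[$. Integrating by parts and using $M\ge0$, we find
\[
\ln\frac{p(s)}{p(t)}~\le~\ln\frac{t-x_c}{s-x_c}+\frac{M(s)}{\kappa(s-x_c)}\,.
\]
Letting $t\to x^*$, this yields
\[
p(s)~\le~\frac{\theta x^*}{s-x_c}\exp\Big\{\frac{M(s)}{\kappa(s-x_c)}\Big\}.
\]
Set $D=x-x_c$ and choose $s\in[x-D/2,x]$ with $w(s)\le2/D$. Then $M(s)\le\sigma^2x^2/D+\nu x$ and $p(x)\le p(s)$. This proves \eqref{ceil}.
\end{proof}

For $x^*>x_c$, the assumption $\theta>0$ in the existence theorem of \cite{BMNP} therefore cannot be dropped. As $\theta\to0$ a new threshold appears, subject to the free boundary condition
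\begin{equation}\label{FB}
\hx=x_c\qquad\hbox{or}\qquad V'(\hx-)=0 .
\end{equation}

\begin{theorem}\label{t:limit}
Let $(V_n,p_n)$ be solutions with thresholds $x_n^*\ge x_c$ and salvage rates $\theta_n>0$, where $\theta_nx_n^*\to0$ and all other data are fixed. Then a subsequence converges, uniformly on $[0,\infty[$, to a zero salvage solution satisfying \eqref{FB}. In particular, such a solution exists for every $B>0$.
\end{theorem}

\begin{proof}
\textbf{1.} We have $\theta_n\to0$. By Lemma \ref{l:ceil} and Lemma \ref{l:basic}(ii), $(V_n,p_n)\to(B,0)$ uniformly on $[z,\infty[$, for each $z>x_c$. Parts (ii) and (iii) of Lemma \ref{l:basic} give equicontinuity at $x=0$.

Fix $\delta,\eta>0$ and take $n$ so large that $\theta_n<\eta$. On the subinterval of $[\delta,2x_c]$ where $p_n\ge\eta$, both functions are Lipschitz continuous uniformly in $n$, by Lemma \ref{l:basic}(iv). On the remaining subinterval, $p_n$ and $1-V_n/B$ take values in $[0,\eta]$. Since $\eta$ is arbitrary, the sequence is equicontinuous, and a subsequence converges uniformly to a pair $(V,p)$.

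\step2 Let $\hx\in\,]0,x_c]$ be the first zero of $p$. Then $(V,p)=(B,0)$ on $[\hx,\infty[$. On compact subsets of $]0,\hx[$ the $p_n$ are uniformly positive. Hence the first derivatives are bounded, and by the equations so are the second derivatives. The convergence takes place in $\mathcal C^1$ on these sets, and then in $\mathcal C^2$. Thus $(V,p)$ is a zero salvage solution.

\step3 Assume $\hx<z<x_c$. By \eqref{notrade} there is a constant $K$ such that $x^kV_n'+Kx$ is nondecreasing on $[\hx/2,z]$, for all $n$. For small $\ve>0$, the mean value theorem provides points $s_n\in[\hx,\hx+\ve]$ with $V_n'(s_n)\to0$. Hence
\[
x^kV'(x)~\le~K(\hx+\ve-x)\qquad\hbox{for }x\in[\hx/2,\hx[\,.
\]
Letting $\ve\to0$ and $x\to\hx$, we obtain $V'(\hx-)=0$.
\end{proof}

\begin{remark}
The theorem allows $x_n^*\to\infty$. It thus covers the salvage rates $\theta(s)=\min\{1,R_0s^{-\alpha}\}$ with $\alpha>1$ considered in \cite{BMNP}. For $x_0\ge\hx$, formula \eqref{cost} shows that the bankruptcy time in the $n$-th game tends to zero in probability, however distant $x_n^*$ may be.
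\end{remark}

\section{Behavior near the bankruptcy threshold}

In this section $(V,p)$ is a zero salvage solution and $d\doteq\hx-x$. From now on $c,C,c_i,C_i$ denote positive constants which \emph{depend only on $r,\lambda,\mu,\sigma$}. The values of $c$ and $C$ may change from line to line.

We first restrict the oscillations of the marginal cost $q$. Its derivative has the sign of $\Gamma\doteq apq'/q$.

\begin{lemma}\label{l:trap}
One has $\liminf_{x\to\hx}A(x)\le0$. Moreover, there is a constant $C_0$ such that, at every point of $]0,\hx[$ where $p\le1/4$:
\begin{itemize}
\item[(i)] if $A>C_0xp$, then $q'\ge0$;
\item[(ii)] if $A<-C_0xp$ and $\Gamma=0$, then $\Gamma'>0$.
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{1.} Since $y=-(\ln p)'$ and $p(\hx)=0$, the integral of $y$ diverges at $\hx$. If $A$ were uniformly positive near $\hx$, then \eqref{M} would give $M\to-\infty$. This proves the first statement.

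\step2 We claim that $Y\doteq xy$ satisfies
\begin{equation}\label{Y}
Y~\ge~c_1~\doteq~\min\Big\{\frac\kappa{4(\kappa+|\beta|)},\ \frac{\sqrt{2\kappa}}\sigma\Big\}\qquad\hbox{wherever }p\le\frac14 .
\end{equation}
Indeed, by \eqref{eqp} and $A\le\kappa x$,
\[
\frac{\sigma^2}2\,xp\,Y'~\ge~apy'~\ge~aw'~=~\kappa(1-p)-\beta xw-Ay~\ge~\kappa(1-p)-(\kappa+|\beta|)Y .
\]
Where $p\le1/2$ and $Y\le c_1$, the right hand side is at least $\kappa/4$. Since $(1/p)'=Y/(xp)$, at such points
\[
(Y^2)'~\ge~\frac\kappa{\sigma^2}\Big(\frac1p\Big)'~>~0 .
\]
Hence $Y$ reaches $c_1$ while $1/p$ goes from $2$ to $4$, and it cannot fall below $c_1$ afterwards.

\step3 Inserting $V'=qp$ in \eqref{eqV}, we obtain
\[
\Gamma~=~M-\sigma^2xp-\frac{h(x,q)-rV}q\,.
\]
Differentiating and using \eqref{M}, we find
\[
\Gamma'~=~\frac{L(u)-rV}{q^2}\,q'-y\Big[A-\sigma^2xp-(\mu-\sigma^2)\frac{xp}Y\Big].
\]
Set $C_0=\sigma^2+|\mu-\sigma^2|/c_1$. By \eqref{Y}, at a zero of $\Gamma$ where $p\le1/4$ and $|A|>C_0xp$, the derivative $\Gamma'$ is nonzero and has the sign of $-A$. This proves (ii).

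\step4 Assume that (i) fails at $x_0$, and let $[x_0,x_1[$ be the maximal interval where $\Gamma<0$. On this interval $u$ is nonincreasing, so that $A/x=\kappa-u/x$ is nondecreasing while $p$ decreases. If $x_1<\hx$, we therefore have $A>C_0xp$ and $\Gamma=0$ at $x_1$. Step 3 gives $\Gamma'(x_1)<0$, which is impossible. Hence $x_1=\hx$ and $A\ge A(x_0)>0$ on $[x_0,\hx[$, contradicting step 1.
\end{proof}

The next bound is the main estimate of the paper. Its constant is independent of $L$ and $B$.

\begin{lemma}\label{l:quad}
Every zero salvage solution satisfies
\begin{equation}\label{quad}
\hx-x~\le~C\,\hx\sqrt{p(x)}\qquad\hbox{for all }x\in[0,\hx].
\end{equation}
\end{lemma}

\begin{proof}
It suffices to consider points $x_0<\hx$ where $p_0\doteq p(x_0)\le c_2$, for a small constant $c_2\le1/4$. Set $\ell\doteq\hx\sqrt{p_0}$.

\step1 Let $J\subset[x_0,\hx[$ be an interval where $A>C_0xp$. By Lemma \ref{l:trap}(i), on $J$ we have $\kappa q+Aq'\ge\kappa V'/p_0$. Put $j=\frac12+\beta/\sigma^2$ and regard $\zeta=x^jV'$ as a function of $t=\ln x$. Then \eqref{V3} gives
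\[
\zeta_{tt}+\Omega^2\zeta~\le~0,\qquad\quad \Omega^2~\doteq~\frac2{\sigma^2}\Big(\frac\kappa{p_0}+\beta-r\Big)-j^2~\ge~\frac\kappa{\sigma^2p_0}\,,
\]
provided that $c_2$ is small enough. Since $\zeta>0$, Sturm's comparison theorem shows that $t$ ranges over an interval of length at most $\pi/\Omega$. Hence $|J|<C_2\ell$, with $C_2=4\sigma/\sqrt\kappa$.

\step2 Let $x_1\doteq x_0+C_2\ell$ and $x\in[x_1,\hx[$. By step 1 there is a last point $s\in[x-C_2\ell,x]$ where $A(s)\le C_0s\,p(s)$. Between $s$ and $x$ the function $u$ is nondecreasing. Therefore
\[
A(x)~\le~C_0\hx p_0+\kappa C_2\ell~\le~C_3\ell .
\]

\step3 As long as $x\ge x_1$ and $p(x)\ge p_0/2$, integrating \eqref{M} from $x_1$ we obtain
\[
\frac{\sigma^2\hx^2}2\,w(x)+\nu\ell~\ge~M(x)~\ge~\frac{3\kappa}4(x-x_1)-C_3\ell\ln2 .
\]
If in addition $x\ge x_1+C_4\ell$, with $C_4$ large, this gives $w(x)\ge\ell/\hx^2=p_0/\ell$. This inequality cannot persist on an interval of length $\ell$. Hence $p$ falls to $p_0/2$ within a distance $(C_2+C_4+1)\,\hx\sqrt{p_0}$ of $x_0$. Applying this at the points where $p=2^{-i}p_0$, $i\ge0$, and summing a geometric series, we obtain \eqref{quad}.
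\end{proof}

\begin{theorem}\label{t:bdry}
Let $(V,p)$ be a zero salvage solution satisfying \eqref{FB}.
\begin{itemize}
\item[(i)] The revenue from bond sales vanishes at bankruptcy: $u(x)\to\kappa\hx$ as $x\to\hx-$.
\item[(ii)] If $\hx<x_c$, then $L(\kappa\hx)>rB$ and
\begin{equation}\label{slope}
\lim_{x\to\hx-}\frac{p(x)}{\hx-x}~=~\frac{L(\kappa\hx)-rB}{a(\hx)\,L'(\kappa\hx)}\,.
\end{equation}
\item[(iii)] $V'$ extends to an absolutely continuous function on $[\hx/2,\hx]$, and on this interval $V'\le C_5B/\hx$.
\end{itemize}
\end{theorem}

\begin{proof}
\textbf{1.} Fix $\eta\in\,]0,\kappa\hx[$. At points close to $\hx$ where $u\le\kappa\hx-\eta$ we have $A\ge\eta/2>C_0xp$, hence $q'\ge0$. Thus, near $\hx$, the function $u$ cannot cross the level $\kappa\hx-\eta$ downward. Since $\liminf A\le0$, it exceeds this level at points arbitrarily close to $\hx$. It follows that $\liminf u\ge\kappa\hx$. As $u<1$, this proves (i) when $\hx=x_c$.

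\step2 Let $\hx<x_c$. By \eqref{notrade} and $V'(\hx-)=0$ we have $V'=O(d)$. Assume that $\limsup u>\kappa\hx+\eta$ for some $\eta>0$. By Lemma \ref{l:trap}(ii), near $\hx$ the function $q$ has no local maximum at which $u>\kappa\hx+\eta$. Therefore $u>\kappa\hx+\eta$ on a whole left neighborhood of $\hx$. There $M'\ge\eta y$, by \eqref{M}. Hence $w\to+\infty$, so that $p/d\to+\infty$ and $q=V'/p\to0$. This contradiction completes the proof of (i).

\step3 Still in the case $\hx<x_c$, assume that $L(\kappa\hx)\le rB$. Near $\hx$ we then have
\[
rV-L(\kappa x)~\ge~\kappa L'(0)\,d-O(d^2)~>~0 .
\]
By \eqref{notrade} the positive function $x^kV'$ is increasing there, contradicting $V'(\hx-)=0$. Hence $L(\kappa\hx)>rB$.

By (i), $q\to L'(\kappa\hx)$ and $h(x,q)\to L(\kappa\hx)$. Equation \eqref{eqV} gives $aV''\to rB-L(\kappa\hx)$. Since $p=V'/q$, this proves \eqref{slope}.

\step4 Toward (iii), we claim that
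\begin{equation}\label{ub}
xV''(x)>V'(x)\qquad\Longrightarrow\qquad u(x)~\le~\kappa\hx+C\hx\,p(x).
\end{equation}
Notice that $q'(x)>0$ at such a point.

Assume first that $p(x)\le1/4$, and let $[x,s[$ be the maximal interval where $q'>0$. If $s=\hx$, then $u(x)\le\kappa\hx$ by (i). Otherwise $\Gamma(s)=0$ and $\Gamma'(s)\le0$. Lemma \ref{l:trap}(ii) then gives $u(x)\le u(s)\le\kappa s+C_0s\,p(s)$, which implies \eqref{ub}.

If $p(x)>1/4$, it is enough to show that $u(x)<(\kappa+C_6)\hx$, where $C_6=\kappa+\sigma^2+2|\beta|$. Assume the contrary. As long as $\varphi\doteq xV''-V'$ remains positive, $q$ increases and hence $A\le-C_6\hx$. At a first zero $s$ of $\varphi$ we would have $q'\ge q/s$, and by \eqref{V3}
\[
aV'''~\ge~(C_6-\kappa)q-(\sigma^2+2\beta-r)V'~\ge~rV'~>~0 .
\]
This means $\varphi'(s)>0$, which is impossible. Hence $A\le-C_6\hx$ up to $\hx$, contradicting (i).

\step5 Where $xV''>V'$ we use \eqref{eqV}, \eqref{ub} and $-h\le(u-\kappa x)q$. Elsewhere $aV''\le C\hx V'$. In both cases
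\[
aV''~\le~rB+C\hx V'+\kappa\,d\,q .
\]
By \eqref{quad} and Lemma \ref{l:basic}(ii),
\[
d\,q~\le~C\hx\,\frac{V'}{\sqrt p}~\le~C\hx\,\frac{V'}{\sqrt{1-V/B}}\,,
\]
and the integral of the last quotient over $[0,\hx]$ equals $2B$. Therefore
\[
\int_{\hx/4}^{\hx}(V'')^+dx~\le~CB/\hx .
\]
Since $V'\ge0$, the negative part of $V''$ is integrable as well. Finally, $V'\le4B/\hx$ at some point of $[\hx/4,\hx/2]$. This proves (iii).
\end{proof}

\section{Time consistency}

Given a zero salvage solution, its \emph{feedback strategy} uses $g=A(x)/p(x)$ while $0<x<\hx$, remains at $x=0$ if the debt is ever paid off, and stops at the first time $T_b$ when $x\ge\hx$.

\begin{theorem}\label{t:tc}
For every zero salvage solution and every $x_0\ge0$, the feedback strategy has cost $V(x_0)$, and $p(x_0)=1-E[e^{-\kappa T_b}]$. The solution is time consistent if and only if \eqref{FB} holds. Consequently, a time consistent solution exists for every $B>0$.
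\end{theorem}

\begin{proof}
\textbf{1.} The first statement is trivial unless $0<x_0<\hx$. The feedback equation has locally Lipschitz coefficients on $]0,\hx[$, so it has a solution up to the exit time from this interval. Since $g$ is bounded near $x=0$, this defines a strategy in the sense of \eqref{strat}. By \eqref{eqV}--\eqref{eqp}, the processes
\[
\int_0^te^{-rs}L(u)\,ds+e^{-rt}V(x(t)),\qquad\quad e^{-\kappa t}\big(1-p(x(t))\big),
\]
stopped on leaving $[1/n,\hx-1/n]$, are martingales. We take expectations and let $t,n\to\infty$. Monotone and bounded convergence, together with the boundary values of $V$ and $p$, give both identities.

\step2 Assume \eqref{FB} and consider any strategy. For $x>x_c$ we have $p=0$, which would force $u=\kappa x>1$. Hence $x(t)\le x_c$ for all $t<\tau$. In particular $\tau=0$ if $x_0>x_c$, and we may assume $0<x_0\le x_c$.

For $x\in\,]0,x_c[\,\setminus\{\hx\}$ and all admissible values of $g$,
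\begin{equation}\label{sub}
aV''+(\beta x+g)V'-rV+L(u)~\ge~0 .
\end{equation}
For $x<\hx$ this follows from \eqref{h}--\eqref{eqV}. For $x>\hx$ it reads $L(\kappa x)\ge rB$, which holds by Theorem \ref{t:bdry}(ii).

By \eqref{FB} and Theorem \ref{t:bdry}(iii), the restriction of $V$ to $]0,x_c]$ extends to a $\mathcal C^1$ function on $]0,\infty[$ with locally absolutely continuous derivative. It\^o's formula holds for such functions, and $x(\cdot)$ spends zero time at $\hx$ and $x_c$. Both facts follow from the It\^o--Tanaka and occupation times formulas \cite[Chapter VI]{RY}. Let $\tau_n$ be the minimum of $\tau$, $n$, and the first time when $x\le1/n$ or $\int_0^t|g|\ge n$. By \eqref{sub},
\[
V(x_0)~\le~E\Big[\int_0^{\tau_n}e^{-rt}L(u)\,dt+e^{-r\tau_n}V(x(\tau_n))\Big].
\]
On each path, either $\tau_n\to\tau$ or $x(\tau_n)\to0$. In both cases $\limsup e^{-r\tau_n}V(x(\tau_n))\le e^{-r\tau}B$. Since $V$ is bounded, letting $n\to\infty$ shows that the strategy costs at least $V(x_0)$.

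\step3 Assume that \eqref{FB} fails. Then $\hx<x_c$, and by \eqref{notrade} the limit $V'(\hx-)$ exists in $]0,+\infty]$. Starting from $\hx$, use $g=0$ until the exit time $S$ from $]\hx-\ve,\hx+\ve[$, and follow the feedback strategy afterwards. The cost is at most
\[
L\big(\kappa(\hx+\ve)\big)\,E[S]+B-\big(B-V(\hx-\ve)\big)\,E\big[e^{-rS};\,x(S)=\hx-\ve\big].
\]
Up to time $S$ the process is a geometric Brownian motion. As $\ve\to0$, we thus have $E[S]=O(\ve^2)$, and the last expectation tends to $1/2$. Since $B-V(\hx-\ve)$ is at least of order $\ve$, the cost is smaller than $B=V(\hx)$ for small $\ve$.

The last assertion of the theorem now follows from Theorem \ref{t:limit}.
\end{proof}

\section{Dependence on the bankruptcy cost $B$}

For $m\in\,]0,1]$ and $s>0$, define
\begin{equation}\label{I}
J(m,s)\doteq\int_0^m\ln^+\frac{L(\omega)}s\,d\omega,\qquad
I(m,s)\doteq\int_0^m\ln^+\frac{L'(\omega)}s\,d\omega=\int_s^\infty\big(m-U(t)\big)^+\,\frac{dt}t\,.
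\end{equation}
The last identity holds because $(m-U(t))^+$ is the measure of $\{\omega<m\,;\ L'(\omega)>t\}$.

\begin{theorem}\label{t:budget}
There is a constant $C$, depending only on $r,\lambda,\mu,\sigma$, such that every time consistent solution satisfies
\begin{equation}\label{budget}
\int_0^{\kappa\hx}\ln^+\frac{L(\omega)}B\,d\omega~\le~C\,\hx .
\end{equation}
\end{theorem}

\begin{proof}
\textbf{1.} Let $x_0\in[\hx/2,\hx[$, $p_0=p(x_0)$ and $N=C_5B/\hx$. By Theorem \ref{t:bdry}(iii), on $[x_0,\hx[$ we have $u\le U(N/p)$. Hence \eqref{M} gives
\[
\big(\kappa\hx-U(N/p)\big)\,y~\le~-M'+\kappa+\kappa\,d\,y .
\]
By \eqref{quad}, $d\,y\le C\hx w/\sqrt p$. The last two terms therefore have integral at most $C\hx\sqrt{p_0}$ over $[x_0,\hx[$. Integrating from $x_0$ to $x$, with the substitution $t=N/p$, and using $M(x)\ge0$, we obtain
\[
\int_{N/p_0}^{N/p(x)}\big(\kappa\hx-U(t)\big)\,\frac{dt}t~\le~M(x_0)+C\hx\sqrt{p_0}\,.
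\]
The upper limit ranges over $[N/p_0,\infty[$, and $U$ is nondecreasing. Taking the supremum over $x$, we conclude that
\begin{equation}\label{up}
I\big(\kappa\hx,\,N/p_0\big)~\le~M(x_0)+C\hx\sqrt{p_0}\,.
\end{equation}

\step2 Choose $x_0\in[\hx/2,3\hx/4]$ with $w(x_0)\le4/\hx$. Then $M(x_0)\le C\hx$, and $p_0\ge c$ by \eqref{quad}. For $\omega<\kappa\hx$, convexity gives
\[
\frac{L(\omega)}B~\le~\frac{\kappa\hx\,L'(\omega)}B~\le~C\,\frac{L'(\omega)}{N/p_0}\,.
\]
Hence \eqref{budget} follows from \eqref{up}.
\end{proof}

\begin{corollary}\label{c:vol}
If \eqref{LI} holds, then for every $B>0$ every time consistent solution has $\hx<x_c$. For any $L$ satisfying {\bf (A)}, the same conclusion holds when $B<c\,L(1/2)$.
\end{corollary}

\begin{proof}
If $\hx=x_c$, then \eqref{budget} shows that $\ln^+L$ is integrable on $[0,1]$, and that $\frac12\ln^+(L(1/2)/B)\le Cx_c$.
\end{proof}

To study large values of $B$, consider the price equation for a borrower who always pays his whole income:
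\begin{equation}\label{ME}
aP''+\beta xP'+(\kappa x-1)\frac{P'}P+\kappa(1-P)=0,\qquad P(0)=1,\qquad P(x_c)=0 .
\end{equation}
We shall also use the function $\Psi(q)\doteq h(x_c,q)=\int_0^q(1-U(t))\,dt$. It satisfies $h(x,q)=\Psi(q)-(1-\kappa x)q$, and $\Psi(q)/q$ decreases to zero as $q\to\infty$.

\begin{lemma}\label{l:ME}
The problem \eqref{ME} has exactly one continuous solution $P:[0,x_c]\to[0,1]$, of class $\mathcal C^2$ in the interior, such that $\inf P(x)/(1-\kappa x)>0$. It satisfies
\begin{equation}\label{Lam}
\Lambda~\doteq~-a(x_c)P'(x_c-)~=~\int_0^{x_c}\big(\kappa-(r-\mu)P-\kappa\ln P\big)\,dx~\in~]0,\infty[\,.
\end{equation}
Let $(V_n,p_n)$ be time consistent solutions with bankruptcy costs $B_n\to\infty$, all other data being fixed. Then $\hx_n\to x_c$. Along a subsequence, $(V_n/B_n,p_n)\to(v,P)$ in $\mathcal C^1_{loc}(]0,x_c[)$, for some function $v$ with $v'>0$.
\end{lemma}

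\begin{proof}
\textbf{1.} Let $P$ be a solution in the stated class, and set $Z=-aP'+\nu xP+(1-\kappa x)\ln P$. Equation \eqref{ME} takes the conservative form
\begin{equation}\label{cons}
Z'~=~\kappa-(r-\mu)P-\kappa\ln P .
\end{equation}
The right hand side is nonnegative, integrable, and not identically zero. Hence $Z$ has limits at both endpoints. We must have $Z(0+)=0$, since otherwise $P'$ would behave like a nonzero multiple of $x^{-2}$ and $P$ would be unbounded. At $x_c$ the last two terms in $Z$ vanish. This proves \eqref{Lam}.

Let $P_1,P_2$ be two solutions, with $P_1>P_2$ on a maximal interval $]s,t[$. By \eqref{cons}, $Z_1-Z_2$ is strictly decreasing there. At the endpoints it equals the limit of $-a(P_1-P_2)'$, which is $\le0$ at $s$ and $\ge0$ at $t$. This contradiction proves uniqueness.

\step2 A sequence $(V_n,p_n)$ as in the statement exists by Theorem \ref{t:tc}. By Theorem \ref{t:bdry}(ii), either $\hx_n=x_c$ or $L(\kappa\hx_n)>rB_n$. Hence $\hx_n\to x_c$. Put $v_n=V_n/B_n$. For each $z<x_c$ and all large $n$, Lemma \ref{l:basic} gives
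\[
1-p_n~\le~v_n~\le~(x/z)^\gamma\qquad\hbox{on }[0,z].
\]
Moreover,
\[
av_n''+\beta xv_n'+(\kappa x-1)\frac{v_n'}{p_n}+\frac1{B_n}\Psi\Big(\frac{B_nv_n'}{p_n}\Big)~=~rv_n .
\]
By Lemma \ref{l:basic}(iv) and the equations, $v_n$ and $p_n$ are bounded in $\mathcal C^2$ on compact subsets of $]0,x_c[$. A subsequence converges in $\mathcal C^1_{loc}$ to a pair of monotone functions $(v,P)$, with
\[
P~\ge~1-v~\ge~1-(\kappa x)^\gamma~\ge~\gamma(1-\kappa x).
\]
In particular $P(0+)=1$. If we had $P(x_c-)=2\eta>0$, the Lipschitz bound on the set $\{p_n\ge\eta\}$ would contradict $p_n(x_c)=0$. Hence $P(x_c-)=0$ and $v(x_c-)=1$.

\step3 Since $\Psi(q)=o(q)$, the limit $v$ solves the linear equation
\[
av''+\beta xv'+(\kappa x-1)v'/P~=~rv .
\]
As $v\not\equiv0$, the proof of Lemma \ref{l:basic}(i) shows that $v'>0$. Therefore $u_n=U(B_nv_n'/p_n)\to1$ locally uniformly, and $P$ solves \eqref{ME}. This also proves existence.
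\end{proof}

\begin{theorem}\label{t:main}
Fix $r,\lambda,\mu,\sigma$ and $L$ as in Section 2, and let $\Lambda$ be the constant in \eqref{Lam}.
\begin{itemize}
\item[(i)] If $\int_0^1\ln^+L<\infty$, there exists $B_0$ such that, for $B\ge B_0$, every time consistent solution has
\[
\hx=x_c\qquad\hbox{and}\qquad V'(\hx-)>0 .
\]
\item[(ii)] If $\int_0^1\ln^+L=\infty$, then $\hx<x_c$ for all $B$. For any choice of time consistent solutions,
\[
\lim_{B\to+\infty}\int_0^{\kappa\hx}\ln^+\frac{L(\omega)}B\,d\omega~=~\Lambda .
\]
\end{itemize}
\end{theorem}

\begin{proof}
It suffices to prove the conclusions for large $n$, or in the limit, along a convergent sequence as in Lemma \ref{l:ME}. We omit the index $n$. On $]0,x_c[$ the function $M$ converges to $M_\infty\doteq-aP'+\nu xP$, and $M_\infty(x_c-)=\Lambda$.

\step1 We first compare the integrals in \eqref{I}. For $0<s<s'$ and $0<\ve<1$ one has
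\begin{equation}\label{II}
I(m,s')~\le~I(m,s)~\le~I(m,s')+\big(1-U(s)\big)\ln\frac{s'}s\,,
\end{equation}
\begin{equation}\label{IJ}
J(m,s)~\le~I(m,s)~\le~\frac{J(m,s)}{1-\ve}+\int_0^{1-U(s)}\ln\frac1{\ve t}\,dt .
\end{equation}
Here \eqref{II} is clear from the last expression in \eqref{I}. To obtain \eqref{IJ}, use the convexity inequalities
\[
L(\omega)~\le~L'(\omega)~\le~\frac{L\big(\omega+\ve(m-\omega)\big)}{\ve(m-\omega)}\,,
\]
observing that only the values $U(s)<\omega<m$ contribute to $I(m,s)$. The last terms in \eqref{II} and \eqref{IJ} tend to zero as $s\to\infty$, if $s'/s$ is bounded and $\ve$ is fixed.

\step2 Fix $0<\ve<\min\{1,\Lambda/3\}$. Choose $x_0\in\,]x_c/2,x_c[$ so close to $x_c$ that
\[
M_\infty(x_0)>\Lambda-\ve,\qquad\quad(\nu+|\beta|)\,x_cP(x_0)<\ve^2/4 .
\]
For large $n$ the same inequalities hold for $M$ and $p$. Set $q_0=q(x_0)$. Since $q_0/B\to v'(x_0)/P(x_0)>0$, we may also assume that $\Psi(q_0)/q_0<\ve^2/4$.

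Let $[x_0,x_1[\,\subseteq[x_0,\hx[$ be the maximal interval where $M>\ve$. There $aw\ge\ve/2$. By \eqref{eqV} and $h\le\Psi$,
\begin{equation}\label{lnV}
(\ln V')'~=~-\frac y{aw}\Big(\frac{h-rV}q+\beta xp\Big)~\ge~-\frac{2y}\ve\Big(\frac{\Psi(q)}q+|\beta|xp\Big).
\end{equation}
Wherever $q\ge q_0$, the right hand side is at least $-\ve y$. Since $(\ln q)'=y+(\ln V')'$, it follows that $q$ is increasing and
\begin{equation}\label{lnq}
q'/q~\ge~(1-\ve)\,y\qquad\hbox{on }[x_0,x_1[\,.
\end{equation}
If $x_1<\hx$, then $M(x_1)=\ve$. From \eqref{M}, \eqref{lnq} and $A\le(\kappa\hx-U(q))^+$ we deduce
\begin{equation}\label{low}
\Lambda-2\ve~\le~M(x_0)-M(x_1)~\le~\int_{x_0}^{x_1}Ay\,dx~\le~\frac{I(\kappa\hx,q_0)}{1-\ve}\,.
\end{equation}

\step3 Assume $\int_0^1\ln^+L<\infty$. By dominated convergence and \eqref{IJ}, $I(1,s)$ is finite and tends to zero as $s\to\infty$. Hence \eqref{low} fails for large $n$, and $x_1=\hx$. By \eqref{lnq},
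\[
(1-\ve)\int_{x_0}^{\hx}\frac{\Psi(q)}q\,y\,dx~\le~\int_{q_0}^\infty\frac{\Psi(t)}{t^2}\,dt~=~\frac{\Psi(q_0)}{q_0}+I(1,q_0)~<~\infty .
\]
The function $xpy=xw$ is integrable as well. By \eqref{lnV}, $\ln V'$ is bounded below on $[x_0,\hx[$. Thus $V'(\hx-)>0$, and \eqref{FB} gives $\hx=x_c$. This proves (i).

\step4 Assume $\int_0^1\ln^+L=\infty$. Then $\hx<x_c$ by Corollary \ref{c:vol}. Put $\hat q=L'(\kappa\hx)$, so that $\hat q\to\infty$. By \eqref{slope} and the mean value theorem,
\[
\liminf_{x\to\hx}M(x)~\le~\frac{L(\kappa\hx)}{\hat q}~\le~\frac{\Psi(\hat q)}{\hat q}~<~\ve
\]
for large $n$. Hence $x_1<\hx$ and \eqref{low} holds. Since $q_0/B$ has a positive finite limit, step 1 yields
\[
\liminf_{n\to\infty}J(\kappa\hx,B)~\ge~(1-\ve)^2(\Lambda-2\ve).
\]
For the opposite inequality we apply \eqref{up} at an arbitrary fixed point $x_0\in\,]x_c/2,x_c[$. The ratio $N/(p_0B)$ has a positive finite limit. By step 1,
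\[
\limsup_{n\to\infty}J(\kappa\hx,B)~\le~M_\infty(x_0)+C\sqrt{P(x_0)}\,.
\]
Letting $\ve\to0$ in the first estimate and $x_0\to x_c$ in the second, we obtain (ii).
\end{proof}

\section{Concluding remarks}

The two alternatives in Theorem \ref{t:main} are illustrated by the following costs.
\begin{itemize}
\item[(i)] The examples $L(u)=-b\ln(1-u)$ and $L(u)=b\,u(1-u)^{-\alpha}$ of \cite{BMNP}, with $b,\alpha>0$, have $\int_0^1\ln^+L<\infty$. So does $L(u)=\exp\{(1-u)^{-\alpha}\}-e$ for $0<\alpha<1$. For these costs and large $B$, no zero salvage solution satisfies the smooth pasting condition $V'(\hx-)=0$.
\item[(ii)] For $L(u)=\exp\{(1-u)^{-\alpha}\}-e$ with $\alpha\ge1$, bankruptcy is always voluntary. When $\alpha=1$, set $t=(1-\kappa\hx)\ln B$. The integral in \eqref{law} equals $t-1-\ln t+o(1)$ if $t<1$, and is $o(1)$ otherwise. Hence, as $B\to\infty$,
\[
1-\kappa\hx~\sim~\frac{t_*}{\ln B}\,,\qquad\quad L(\kappa\hx)=B^{1/t_*+o(1)},
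\]
where $t_*\in\,]0,1[$ solves $t_*-1-\ln t_*=\Lambda$. Just before giving up, the borrower accepts a running cost which grows like a power of $B$ greater than one.
\end{itemize}

The logarithm in \eqref{LI} is an effect of the bond market. For a borrower who never trades, \eqref{notrade} holds with equality. If $\int_0^1L=\infty$, no bounded increasing solution of that equation extends up to $x_c$, since its derivative would tend to $-\infty$. Yet for $L(u)=b\,u(1-u)^{-\alpha}$ with $\alpha\ge1$ and large $B$, a borrower with access to the market goes on until he is unable to pay.

The bound $\hx\le1/(r+\lambda)$ holds for every $\sigma>0$, and by Lemma \ref{l:ME} it is attained in the limit $B\to\infty$. It tends to zero as the average maturity $1/\lambda$ becomes short. By contrast, when $\sigma=0$ and $p=1$, any ratio $x<1/(r-\mu)$ can be held constant at finite cost, whatever the maturity.

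Two questions remain open. We do not know whether the time consistent solution is unique. When $\int_0^1\ln^+L<\infty$, we also do not know whether a single critical value of $B$ separates voluntary from forced bankruptcy.

\end{document}
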